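\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RC}{ReCoRa}
\newcommand{\RCB}{ReCoRa$_{bc}$}
\newcommand{\Rect}{\textsf{Rect}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\tbc}{\widetilde{bc}}
\newcommand{\risk}{\mathcal{R}}

\begin{document}
\title{ReCoRa: Ranking Nodes by Betweenness without\\ the Square-Root Cost per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling algorithms for betweenness centrality, such as KADABRA, SILVAN and SaPHyRa, run one graph search per sample. Their guarantees hold on every graph. On random graphs with finite degree variance a search costs $n^{1/2+o(1)}$, so additive error $\epsilon$ costs $n^{1/2+o(1)}/\epsilon^2$. This is expensive for ranking, since most nodes have centrality not much above $1/n$.

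We propose \underline{Re}ctangle \underline{Co}mbination \underline{Ra}nking, or \RC, which shares searches among samples. On every graph, with high probability, it estimates the centrality $bc(v)$ of each node $v$ to within $\epsilon\sqrt{bc(v)}\le\epsilon$. On supercritical random graphs with finite degree variance, its expected time is $\tO(\sqrt n/\epsilon+1/\epsilon^2)$. In particular, near-linear time gives any fixed relative accuracy for all nodes of centrality at least $1/n$, and ranks them correctly up to near ties. The corresponding bound for the earlier algorithms is $n^{3/2+o(1)}$. A query lower bound shows that the new running time is optimal, up to logarithmic factors, for all $\epsilon\ge n^{-1/2}$ below a constant.
\end{abstract}

\section{Introduction}
The betweenness centrality (BC) of a node is the probability that it is an inner node of a random shortest path between two random nodes. In a connected network with $n$ nodes and average distance $\bar d$, the centralities sum to $\bar d-1$. In a small-world network, therefore, most nodes have centrality $\tO(1/n)$, and estimates must be accurate at that scale to rank them.

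Thai, Thai, Vu and Dinh \cite{saphyra} studied this difficulty and introduced SaPHyRa$_{bc}$. Their main theorem states that, on any graph, it estimates the BC of every node of a target set $A$ to within $\epsilon$, with probability $1-\delta$. On the finite-variance random graphs of Borassi and Natale \cite{kadabra}, they bound its time by
\begin{equation}\label{eq:old}
O\Big(m+n+K+\frac{1}{\epsilon^2}\Big(\lfloor\log BS(A)\rfloor+1+\ln\frac1\delta\Big)\,n^{1/2+o(1)}\Big).
\end{equation}
Here $m$ is the number of edges, $K$ is the sum of the squared degrees of the neighbors of $A$, and $BS(A)$ bounds the number of target nodes inside a sampled path. They leave open the design of methods with a guarantee on the ranking itself.

Much effort has gone into reducing the number of samples in bounds like \eqref{eq:old}. The factor $n^{1/2+o(1)}$, which pays for one bidirectional breadth-first search (BFS), has remained. \emph{Must an algorithm that is correct on all graphs pay this price for each sample?}

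We show that it need not. Call the set of all pairs formed by $p$ sources and $q$ targets a \emph{rectangle}. On the random graphs above, we compute the exact contribution of its $N=pq$ pairs to all centralities in time $\tO(\sqrt{nN}+N)$, whatever its shape. One rectangle is a poor sample, because its pairs share endpoints. A signed sum of $O(\log N)$ rectangles of different shapes, however, is on every graph almost as accurate as $N$ independent paths.

The paper makes three contributions.
\begin{itemize}
\item The algorithm \RCB{} has error at most $\epsilon\sqrt{bc(v)}$ at all nodes of any graph, with probability $1-\delta$. On supercritical finite-variance random graphs its expected time is $\tO((\sqrt n/\epsilon+1/\epsilon^2)\log(2/\delta))$ (Theorem~\ref{thm:main}). As $\sqrt n/\epsilon\le n+1/\epsilon^2$, this replaces the factor $n^{1/2+o(1)}$ in \eqref{eq:old} by polylogarithmic factors, under a stronger error guarantee.
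\item We derive a guarantee on the ranking of every subset. In time $\tO(n/\eta^2)$ on these graphs, $u$ is placed above $v$ whenever $bc(u)\ge(1+\eta)\max\{bc(v),1/n\}$ (Corollary~\ref{cor:rank}).
\item Any algorithm with our error guarantee needs $\Omega(\sqrt n/\epsilon)$ queries on random $3$-regular graphs, for $n^{-1/2}\le\epsilon\le\epsilon_0$ (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Time bounds on finite-variance random graphs, for constant $\delta$. In the last column, the first row takes $\epsilon=\eta/n$, and the second uses the $\tO(n/\eta^2)$ samples given by a Chernoff bound.}
\label{tab}
\begin{tabular}{lcc}
\toprule
 & Additive error $\epsilon$ & Relative error $\eta$ wherever $bc(v)\ge1/n$\\
\midrule
SaPHyRa$_{bc}$ \cite{saphyra} & $O(m+n+K)+n^{1/2+o(1)}/\epsilon^2$ & $n^{5/2+o(1)}/\eta^2$\\
Path sampling as in \cite{kadabra,silvan} & $n^{1/2+o(1)}/\epsilon^2$ & $n^{3/2+o(1)}/\eta^2$\\
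\RCB & $\tO(\sqrt n/\epsilon+1/\epsilon^2)$ & $\tO(n/\eta^2)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Organization.} Section~\ref{sec:pre} defines the problem and the graph models. Section~\ref{sec:frame} gives the estimation framework, and Section~\ref{sec:bc} applies it to BC. Section~\ref{sec:lower} proves the lower bound.

\smallskip
\noindent\textbf{Related work.} Brandes \cite{brandes} computes BC exactly in $O(mn)$ time. Riondato and Kornaropoulos \cite{rk} bound the number of sampled paths through the VC dimension. ABRA \cite{abra}, Bavarian \cite{bavarian} and SILVAN \cite{silvan} use Rademacher averages. SILVAN also gives sample bounds in terms of the variance and the average path length, including bounds for relative error. KADABRA \cite{kadabra} brought balanced bidirectional BFS to this problem and proved the $n^{1/2+o(1)}$ bound by a birthday argument. Cerf et al.\ \cite{cerf} obtain the same exponent for finding one shortest path in scale-free graphs of infinite variance. All of these sampling methods search anew for each sample. Table~\ref{tab} compares the resulting bounds with ours.

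Our algorithm builds on two known ideas. The signed sum of rectangles is Smolyak's construction \cite{smolyak}, in the form called the combination technique \cite{gsz}, applied to empirical measures. Randomized versions of it are studied in \cite{mimc,gw}. Matching forward and backward searches through buckets is the many-to-many distance technique of Knopp et al.\ \cite{knopp}. Our analysis also uses an exploration argument in the style of Molloy and Reed \cite{mr}, and the birthday argument of \cite{kadabra}. To our knowledge, the use of Smolyak's construction for BC, the time bound for evaluating a rectangle, and the lower bound are new.

\section{Preliminaries}\label{sec:pre}
The graph $G=(V,E)$ is undirected and unweighted, with $n\ge2$ nodes and $m\le n^{O(1)}$ edges, and is given by adjacency arrays. We allow loops and parallel edges, and regard a path as a sequence of edges. An \emph{arc} is an edge with a direction. We write $d(s,t)$ for the distance, $\Gamma(s,r)$ for the nodes at distance $r$ from $s$, and $B(s,r)$ for those at distance at most $r$. By convention, $B(s,-1)=\emptyset$ and $B(s,\infty)$ is the component of $s$. The volume $\vol X$ of a node set is the sum of its degrees.

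As in \cite{brandes,kadabra}, arithmetic on path counts has unit cost. Vectors indexed by nodes or arcs, including the output, are stored as search trees of their nonzero entries. The notation $\tO$ hides powers of $\log n$.

\subsection{Ranking by betweenness centrality}
Let $\sigma_{st}$ count the shortest paths from $s$ to $t$, with $\sigma_{ss}=1$. Let $f_v(s,t)$ be the fraction of them that have $v$ as an inner node, and $0$ if there are none. Then
\[
bc(v)=\frac1{n(n-1)}\sum_{s,t\in V}f_v(s,t)\in[0,1].
\]
An \emph{$(\epsilon,\delta)$-estimation} on $A\subseteq V$ is a random vector that, with probability at least $1-\delta$, is within $\epsilon$ of $bc$ at every node of $A$. Following \cite{saphyra}, we rank nodes by their estimates, break ties by node identifier, and measure the result by Spearman's correlation
\[
r_s(A)=1-\frac{6\sum_{v\in A}dr_v^2}{|A|(|A|^2-1)} .
\]
Here $dr_v$ is the difference between the true and estimated ranks of $v$ in $A$.

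\subsection{Random graph models}
The models matter only for running times. Each node has a weight $\rho_v\ge0$. Put $\rho(X)=\sum_{v\in X}\rho_v$ and $\ell=\rho(V)$, and fix a constant $\kappa\ge1$. We use the two families considered in \cite{kadabra}.
\begin{itemize}
\item \emph{Configuration model} (CM). The weights are integers with even sum. Node $v$ receives $\rho_v$ half-edges, and all half-edges are paired uniformly at random. Set $\theta=2$.
\item \emph{Rank-one inhomogeneous random graph} (IRG). Distinct nodes $u,v$ are joined independently, with a probability between $\omega/(1+\kappa\omega)$ and $\kappa\omega$, where $\omega=\rho_u\rho_v/\ell$. This covers the Chung--Lu, Norros--Reittu and generalized random graphs. Set $\theta=1$.
\end{itemize}

\begin{definition}\label{def:model}
A CM or IRG is a \emph{supercritical finite-variance random graph} if each weight is $0$ or at least $1/\kappa$, and
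\[
\ell\ge n/\kappa,\qquad \sum_v\rho_v^2\le\kappa n,\qquad \sum_{v:\rho_v\le\kappa}\rho_v^2\ge(\theta+1/\kappa)\,\ell .
\]
\end{definition}

Suppose that integer weights converge in distribution, together with their first two moments, to a variable $D$ of finite variance. Under the usual condition $\E D^2>\theta\,\E D$ for a giant component, Definition~\ref{def:model} holds for some $\kappa$ and all large $n$. It also holds for $G(n,c/n)$ with constant $c>1$. No third moment is assumed. Hidden constants may depend on $\kappa$.

Janson \cite{janson} proved that, when $\ell\to\infty$ and $\sum_v\rho_v^2=O(\ell)$, the CM is simple with probability bounded away from zero. Our bounds on expected time therefore also hold for uniform simple graphs with the given degrees.

\section{\RC: Rectangle Combination Ranking}\label{sec:frame}
In the language of \cite{saphyra}, we rank hypotheses by their expected risks. Here the sample space is $V\times V$, and a hypothesis is represented by its loss $f:V\times V\to[0,1]$. For lists of nodes $S,T$, possibly with repetitions, put
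\[
f(S,T)=\frac1{|S||T|}\sum_{s\in S}\sum_{t\in T}f(s,t),\qquad \risk(f)=f(V,V).
\]

\subsection{Direct estimation}
The average of $f$ over $N$ independent pairs has variance at most $\risk(f)/N$. A random $p\times q$ rectangle with $pq=N$ can be much worse. If $f$ depends only on the source, the variance is of order $1/p$. If it depends only on the target, it is of order $1/q$. So no single shape guarantees a variance of order below $N^{-1/2}$.

\subsection{Rectangle combination framework}
For $0\le i\le L$, let $S_i$ be a list of $2^i$ independent uniform nodes if $2^i<n$, and let $S_i=V$ otherwise. Define $T_0,\dots,T_L$ in the same way, with all lists independent. Set
\begin{equation}\label{eq:phi}
\Phi_L(f)=\sum_{i+j=L}f(S_i,T_j)-\sum_{i+j=L-1}f(S_i,T_j),
\end{equation}
where $i,j\ge0$. This uses $2L+1$ rectangles, each with at most $2^L$ pairs.

\begin{lemma}\label{lem:var}
$\E(\Phi_L(f)-\risk(f))^2\le 3(L+1)2^{-L}\,\risk(f)$.
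\end{lemma}
\begin{proof}
View $f$ as a matrix, and let $\mu$ be the uniform probability vector on $V$. Write the empirical distributions of $S_i$ and $T_j$ as $\mu+\alpha_i$ and $\mu+\beta_j$, so that $f(S_i,T_j)=(\mu+\alpha_i)^\top f(\mu+\beta_j)$. For $i<L$, the terms $\alpha_i^\top f\mu$ and $\mu^\top f\beta_i$ occur in \eqref{eq:phi} once with each sign. Hence
\[
\Phi_L(f)-\risk(f)=\alpha_L^\top f\mu+\mu^\top f\beta_L+\sum_{i+j=L}\alpha_i^\top f\beta_j-\sum_{i+j=L-1}\alpha_i^\top f\beta_j .
\]
The vectors $\alpha_i,\beta_j$ are independent and have mean zero. For any two different terms on the right, some vector occurs in exactly one of them, and it occurs linearly. The terms are therefore orthogonal in $L^2$.

The variance formula for a sample mean gives $\E(\alpha_i^\top g)^2\le2^{-i}\|g\|_2^2/n$ for any fixed $g\in\mathbb R^V$. This also holds when $S_i=V$, as then $\alpha_i=0$. The same bound holds for $\beta_i$. Applying it twice,
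\[
\E(\alpha_i^\top f\beta_j)^2\le\frac{2^{-i}}n\,\E\|f\beta_j\|_2^2\le\frac{2^{-i-j}}{n^2}\sum_{s,t}f(s,t)^2\le2^{-i-j}\risk(f).
\]
Likewise $\E(\alpha_L^\top f\mu)^2\le2^{-L}\|f\mu\|_2^2/n\le2^{-L}\risk(f)$, and symmetrically for $\mu^\top f\beta_L$. The total is at most $(2+(L+1)+2L)\,2^{-L}\risk(f)$.
\end{proof}

\begin{algorithm}[ht]
\caption{\RC}\label{alg:rc}
\KwIn{A finite family $\mathcal F$ of losses, and $\epsilon,\delta\in(0,1)$}
$L\gets$ the least positive integer with $2^L\ge24(L+1)/\epsilon^2$\;
$\tau\gets$ the least odd integer with $\tau\ge2\log_2(|\mathcal F|/\delta)$\;
Compute $(\Phi_L(f))_{f\in\mathcal F}$ for $\tau$ independent choices of the lists\;
\Return the coordinatewise median $\tilde\risk$ and the ranking it induces\;
\end{algorithm}

\subsection{Correctness and Complexity}
\begin{theorem}\label{thm:frame}
With probability at least $1-\delta$, Algorithm~\ref{alg:rc} satisfies $|\tilde\risk(f)-\risk(f)|\le\epsilon\sqrt{\risk(f)}$ for all $f\in\mathcal F$. It evaluates $\tau(2L+1)$ rectangles of at most $2^L$ pairs each, where $L=O(\log(2/\epsilon))$ and $2^L=O(L/\epsilon^2)$.
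\end{theorem}
\begin{proof}
If $\risk(f)=0$, then $f=0$ and the estimate is exact. Otherwise, by Lemma~\ref{lem:var} and Chebyshev's inequality, one copy errs by more than $\epsilon\sqrt{\risk(f)}$ with probability at most $1/8$. The median errs only if more than half of the copies do. This has probability at most $2^\tau8^{-\tau/2}\le\delta/|\mathcal F|$, and a union bound over $\mathcal F$ proves the first claim. Minimality of $L$ gives $2^L<48L/\epsilon^2$, which proves the second.
\end{proof}

\section{\RCB: Ranking Nodes with Betweenness Centrality}\label{sec:bc}
To use Theorem~\ref{thm:frame} for BC, we must compute $f_v(S,T)$ for all $v$ at once. We first give a procedure that is exact on every graph, and then bound its cost on random graphs. Write $p=|S|$ and $q=|T|$. Since $f_v$ is symmetric, we may assume $p\le q\le n$. Repeated entries of a list are handled separately.

\subsection{Exact evaluation of a rectangle}
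\noindent\textbf{Truncated searches.} For a budget $x\ge1$, let $r_x(s)$ be the least $r\ge0$ with $\vol B(s,r)\ge x$, or $\infty$ if there is none. A BFS that scans all of $B(s,r_x(s))$ finds the arcs
\[
D_s=\{u\to w:\ u\in B(s,r_x(s)),\ d(s,w)=d(s,u)+1\},
\]
and the distances and path counts from $s$ to their ends. Sources use a budget $x$. Targets use a budget $y$, which defines arc sets $D'_t$ in the same way.

\begin{definition}
A \emph{contact} of $(s,t)$ is an arc $u\to w$ of $D_s$ whose reverse lies in $D'_t$. Its length is $d(s,u)+1+d(t,w)$. Let $C(s,t)$ be the number of contacts. The pair is \emph{settled} if $s=t$, or $C(s,t)>0$, or one of $r_x(s),r_y(t)$ is infinite.
\end{definition}

We match opposite arcs, and not nodes, because two searches that pass through the same hub may share all its neighbors. Arcs that both searches traverse in the same direction are not contacts. In particular, $C(s,s)=0$.

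\begin{lemma}\label{lem:cut}
Let $s\ne t$, $a=r_x(s)$, $b=r_y(t)$ and $d=d(s,t)$. A contact exists if and only if $d$ is finite and $d\le a+b+1$. In that case $d$ is the least length of a contact. Moreover, for $i=\min\{a,d-1\}$, the contacts $u\to w$ of length $d$ with $d(s,u)=i$ are exactly the arcs in position $i+1$ on shortest paths from $s$ to $t$.
\end{lemma}
\begin{proof}
A contact lies on a walk from $s$ to $t$ of the same length, which is at most $a+b+1$. If that length is $d$, the walk is a shortest path and the contact is in position $d(s,u)+1$. Conversely, let $d\le a+b+1$ be finite, and let $u\to w$ be in position $i+1$ on a shortest path. Then $d(s,u)=i\le a$ and $d(t,w)=d-1-i\le b$. Also $d(s,w)=d(s,u)+1$ and $d(t,u)=d(t,w)+1$. So the arc is a contact of length $d$.
\end{proof}

We call the contacts in the last part of the lemma the \emph{cut arcs} of the pair.

\begin{lemma}\label{lem:round}
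In time
\begin{equation}\label{eq:round}
\tO\Big(pq+\sum_{s\in S}\vol B(s,r_x(s))+\sum_{t\in T}\vol B(t,r_y(t))+\sum_{s\in S,\,t\in T}C(s,t)\Big)
\end{equation}
one can decide whether all pairs of $S\times T$ are settled and, if so, compute $(f_v(S,T))_{v\in V}$.
\end{lemma}
\begin{proof}
Run all the searches. For each arc encountered, list the sources whose $D_s$ contains it and the targets whose $D'_t$ contains its reverse. The products of these lists enumerate all contacts, and so identify the settled pairs.

Suppose that all pairs are settled. By Lemma~\ref{lem:cut}, a pair without contacts has equal or disconnected endpoints, and contributes nothing. For any other pair, the lemma identifies the cut arcs. Each shortest path uses exactly one of them, so $\sigma_{st}=\sum\sigma_{su}\sigma_{tw}$, summed over the cut arcs $u\to w$.

Start with $e_s=0$ for each source. For each pair $(s,t)$ and each of its cut arcs $u\to w$, add $\sigma_{tw}/\sigma_{st}$ to $e_s(u)$. Then compute, in decreasing order of distance from $s$,
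\[
\psi_s(v)=e_s(v)+\sum_{v\to v'\in D_s}\psi_s(v').
\]
Thus $\psi_s(v)=\sum_uP_s(v,u)e_s(u)$, where $P_s(v,u)$ counts the paths from $v$ to $u$ in $D_s$. Exactly $\sigma_{sv}P_s(v,u)\sigma_{tw}$ shortest paths from $s$ to $t$ visit $v$ and later use the cut arc $u\to w$. For $v\ne s$, it follows that $\sigma_{sv}\psi_s(v)$ is the contribution to $\sum_{t\in T}f_v(s,t)$ of the paths that visit $v$ before their cut arc. The symmetric computation in each $D'_t$, with the same cut arcs, accounts for visits after the cut arc. Add all contributions and divide by $pq$. Each pair, contact and scanned arc is handled $O(1)$ times.
\end{proof}

\begin{algorithm}[ht]
\caption{\Rect$(S,T)$}\label{alg:rect}
Alternate single steps of (a) and (b), and return the answer of the first to finish\;
(a) For $z=q,2q,4q,\dots$, apply Lemma~\ref{lem:round} with $x=z/p$ and $y=z/q$, until all pairs are settled\;
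(b) Run a full BFS and Brandes' accumulation from each $s\in S$\;
\end{algorithm}

Branch (b) uses the recurrence $\Delta_s(v)=\sum_{v\to w}(\sigma_{sv}/\sigma_{sw})(\nu(w)+\Delta_s(w))$ of \cite{brandes}. The sum is over arcs with $d(s,w)=d(s,v)+1$, and $\nu(w)$ is the multiplicity of $w$ in $T$. It gives $\Delta_s(v)=\sum_{t\in T}f_v(s,t)$ for $v\ne s$, in total time $\tO(p(m+n))$. Both branches are exact, and neither needs to know the graph model.

\subsection{Cost of a rectangle on random graphs}
In this subsection $G$ satisfies Definition~\ref{def:model} and $n$ is large. Put $\Lambda=\ln^2n$ and $c_0=1/(16\kappa)$. We have $\ell=\Theta(n)$ and $\max_v\rho_v=O(\sqrt n)$. In the IRG, each edge therefore has probability $\Theta(\rho_u\rho_v/n)$. In both models $\E\deg v=\Theta(\rho_v)$, $\E m=O(n)$ and $m\le n^2$.

\smallskip
\noindent\textbf{Degrees and weights.} Let $\mathcal E$ be the event that
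\[
\rho_v/\Lambda\le\deg v\le\Lambda\rho_v\quad\text{for every non-isolated node }v .
\]
It always holds in the CM. In the IRG, nodes of weight zero are isolated, and all others have $\Lambda\rho_v\ge\Lambda/\kappa$. The lower inequality can fail only if $\rho_v>\Lambda$. By Chernoff bounds, each inequality thus fails at a given node with probability $e^{-\Omega(\Lambda)}$. Hence $\Pr[\mathcal E]\ge1-n^{-10}$.

\smallskip
\noindent\textbf{Unrevealed paths.} Suppose that we reveal all edges at one node after another, choosing each node from what has been seen. Let $X$ be the set of these nodes, and suppose $\vol X\le2c_0n\le\ell/8$. For $k\le3$ and distinct $v_0,\dots,v_k\notin X$, the conditional expected number of paths with node sequence $v_0,\dots,v_k$ is
\begin{equation}\label{eq:path}
O\Big(\prod_{h=1}^k\frac{\rho_{v_{h-1}}\rho_{v_h}}n\Big).
\end{equation}
In the IRG this follows from independence. In the CM, at least $3\ell/4$ half-edges remain, and they are paired uniformly. Any $k$ prescribed disjoint pairs of them are formed with probability at most $(3\ell/4-5)^{-k}$, which gives \eqref{eq:path}.

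\smallskip
\noindent\textbf{Work in one round.} A search completes its last layer, so it may exceed its budget by a polynomial factor. The next lemma shows that this costs little in expectation, even in the number of contacts.

\begin{lemma}\label{lem:cost}
For $1\le x,y\le c_0n$ and any nodes $s,t$,
\[
\E\vol B(s,r_x(s))=\tO(\rho_s+x),\qquad \E\,C(s,t)=\tO\big((\rho_s+x)(\rho_t+y)/n\big).
\]
\end{lemma}
\begin{proof}
Both variables are at most $2n^2$, so the complement of $\mathcal E$ contributes $O(n^{-8})$. Both vanish if $s$ is isolated, and the second vanishes if $t$ is isolated or $s=t$.

For $i\ge0$, let $J_i$ indicate that $\vol B(s,i-1)<x$ and $\rho(B(s,i))\le\Lambda x$. The edges at $B(s,i-1)$ determine $J_i$ and $\Gamma(s,i)$. Since the layers are disjoint, we always have
\begin{equation}\label{eq:J}
\sum_{i\ge0}J_i\,\rho(\Gamma(s,i))\le\Lambda x .
\end{equation}
If $\mathcal E$ holds and $s$ is not isolated, then $J_i=1$ for every $i<r_x(s)$. Define $J'_j$ in the same way from $t$ and $y$.

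\emph{Volume.} On $\mathcal E$,
\[
\vol B(s,r_x(s))\le\Lambda\Big(\rho_s+\sum_{i\ge0}J_i\,\rho(\Gamma(s,i+1))\Big).
\]
Reveal the edges at $B(s,i-1)$. If $J_i=1$, then \eqref{eq:path} with $k=1$ bounds the conditional mean of $\rho(\Gamma(s,i+1))$ by
\[
\sum_{u\in\Gamma(s,i)}\sum_w\rho_w\cdot O(\rho_u\rho_w/n)=O\big(\rho(\Gamma(s,i))\big).
\]
Summing over $i$ with \eqref{eq:J} proves the first bound.

\emph{Contacts.} First consider a contact $u\to w$ with $u\ne s$ and $w\ne t$. Write $d(s,u)=i+1$ and $d(t,w)=j+1$. Then $i<r_x(s)$ and $j<r_y(t)$, so $J_iJ'_j=1$ on $\mathcal E$. Extend the contact to a walk $u',u,w,w'$ with $u'\in\Gamma(s,i)$ and $w'\in\Gamma(t,j)$. The distances of its nodes are as follows.
\[
\begin{array}{c|cccc}
 & u' & u & w & w'\\\hline
\text{from }s & i & i+1 & i+2 & \ge i+1\\
\text{from }t & \ge j+1 & j+2 & j+1 & j
\end{array}
\]
The four nodes are therefore distinct, and lie outside $X=B(s,i-1)\cup B(t,j-1)$.

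For fixed $i,j$, reveal the edges at $X$. This determines $J_i$, $J'_j$, $\Gamma(s,i)$ and $\Gamma(t,j)$. If $J_iJ'_j=1$, then $\vol X\le2c_0n$. By \eqref{eq:path} with $k=3$, the conditional expected number of such paths is
\[
O\Big(\rho(\Gamma(s,i))\,\rho(\Gamma(t,j))\,\frac{(\sum_v\rho_v^2)^2}{n^3}\Big)=O\Big(\frac{\rho(\Gamma(s,i))\,\rho(\Gamma(t,j))}n\Big).
\]
Multiply by $J_iJ'_j$, take expectations, and sum over $i,j$. Because \eqref{eq:J} holds for every outcome, the total is $O(\Lambda^2xy/n)$. No independence between the two searches is needed.

If $u=s$ and $w\ne t$, apply the same argument to the path $s,w,w'$, with $X=B(t,j-1)$ and $k=2$. It gives $O(\rho_s\Lambda y/n)$. The symmetric case gives $O(\Lambda x\rho_t/n)$. The case $u=s$, $w=t$ gives $O(\rho_s\rho_t/n)$.
\end{proof}

\noindent\textbf{Number of rounds.} Next we show that a pair is settled once the product of the budgets slightly exceeds $n$. The two budgets may be very unequal.

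\begin{lemma}\label{lem:meet}
If $\Lambda^2\le x,y\le c_0n$ and $xy\ge\Lambda^4n$, then a given pair $(s,t)$ is unsettled with probability $O(n^{-10})$.
\end{lemma}
\begin{proof}
Assume $s\ne t$, and put $x'=x/\Lambda$ and $y'=y/\Lambda$.

\emph{An exploration.} Explore from $s$ in breadth-first order, with a fixed rule for ties. In the CM, a step pairs one unpaired half-edge of the current node and \emph{spends} $g=2$. In the IRG, a step reveals all edges at the current node $u$ and spends $g=\rho_u$. Let $W$ be the weight of the discovered nodes, including $s$, and let $Z$ be the total spent. We call $W-Z$ the \emph{active weight}. In the CM it is the number of unpaired half-edges at discovered nodes. In the IRG it is the weight of the discovered nodes not yet scanned. Stop as soon as $W\ge x'$. If the component is exhausted before that, say that the exploration \emph{dies}.

On $\mathcal E$, a set of weight less than $x'$ has volume less than $x$. So if the exploration dies, then $r_x(s)=\infty$. If it does not, let $r$ be the largest distance from $s$ of a discovered node. When $r\ge1$, all of $B(s,r-1)$ was discovered before the last step, and so has volume less than $x$. Hence, on $\mathcal E$, all discovered nodes lie in $B(s,r_x(s))$.

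\emph{The active weight is large.} Call $v$ \emph{light} if $\rho_v\le\kappa$. Condition on the history before a step that spends $g$. An undiscovered light node $v$ is discovered in that step with probability
\[
\pi_v\ge(1-o(1))\,\frac{g\rho_v}{\theta\ell}.
\]
In the CM this holds because $\pi_v\ge\rho_v/\ell$. In the IRG it holds because $g\rho_v/\ell=O(n^{-1/2})$. The discovered light nodes have total squared weight at most $\kappa x'=o(\ell)$. Put $\xi=1/(8\kappa)$ and $\lambda=\xi/\kappa$. The last condition of Definition~\ref{def:model} now gives
\[
\sum_v\pi_v\rho_v\ge(1+3\xi)g,
\]
where the sum is over undiscovered light nodes.

Let $Y$ be the weight of the light nodes discovered in the step. The discoveries are mutually exclusive in the CM and independent in the IRG. For light nodes, $1-e^{-\lambda\rho_v}\ge(1-\xi)\lambda\rho_v$. So in both models the conditional expectation satisfies
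\[
\E e^{-\lambda Y}\le\exp\Big(-\sum_v\pi_v(1-e^{-\lambda\rho_v})\Big)\le e^{-\lambda(1-\xi)(1+3\xi)g}\le e^{-\lambda(1+\xi)g}.
\]
As $W$ grows by at least $Y$, the process $\exp(\lambda((1+\xi)Z-W))$ is a supermartingale. It starts at a value at most $1$ and takes boundedly many steps. By Markov's inequality, with probability at least $1-n^{-10}$ its final state satisfies $(1+\xi)Z\le W+10\lambda^{-1}\ln n$. In that event, unless the exploration dies,
\[
W-Z\ge\frac{\xi x'-10\lambda^{-1}\ln n}{1+\xi}\ge\frac{\xi x'}2 ,
\]
since $x'\ge\ln^2n$. The same conclusions hold for the exploration from $t$, with threshold $y'$, in the same graph.

\emph{The explorations meet.} Condition on both explorations. Suppose that their discovered sets are disjoint, with active weights $P\ge\xi x'/2$ and $Q\ge\xi y'/2$. In the IRG, no pair of unscanned nodes has been revealed. So the two sets have no edge between them with probability at most $e^{-\Omega(PQ/n)}$. In the CM, all active half-edges on both sides are still unpaired. Pair those on the side of $t$ one at a time. Each attempt uses at most two of them and, until the first success, reaches the side of $s$ with probability at least $P/\ell$. All attempts fail with probability at most $e^{-PQ/(2\ell)}$. Since $PQ=\Omega(n\Lambda^2)$, both bounds are below $n^{-10}$.

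Thus, except with probability $O(n^{-10})$, the event $\mathcal E$ holds, and either an exploration dies or the discovered sets intersect or are adjacent. In the first case a radius is infinite. Otherwise $d(s,t)$ is finite and at most $r_x(s)+r_y(t)+1$, and Lemma~\ref{lem:cut} gives a contact.
\end{proof}

\begin{lemma}\label{lem:rect}
Let $S$, $T$ and $G$ be independent, with $p\le q\le n$. Suppose each list is either $V$ or consists of independent uniform nodes. Then \Rect$(S,T)$ takes expected time $\tO(\sqrt{npq}+pq)$.
\end{lemma}
\begin{proof}
Let $z^*$ be the first of $q,2q,4q,\dots$ that is at least $\Lambda^2\sqrt{npq}$. Since $q\le\sqrt{npq}$, we have $z^*\le2\Lambda^2\sqrt{npq}$. If $z^*/p>c_0n$, then branch (b) takes expected time $\tO(pn)=\tO(z^*)$, as required.

Otherwise each of the $O(\log n)$ rounds with $z\le z^*$ has $1\le y\le x\le c_0n$. The total weights $\rho(S)$ and $\rho(T)$, counted with multiplicity, are independent and have means $O(p)$ and $O(q)$. By \eqref{eq:round} and Lemma~\ref{lem:cost}, the expected cost of such a round is
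\[
\tO\Big(pq+z+\frac{\E(\rho(S)+z)\;\E(\rho(T)+z)}n\Big)=\tO\Big(pq+z+\frac{z^2}n\Big)=\tO(\sqrt{npq}+pq).
\]
At $z=z^*$ we have $xy\ge\Lambda^4n$ and $y\ge\Lambda^2\sqrt{np/q}\ge\Lambda^2$. By Lemma~\ref{lem:meet}, some pair is then unsettled with probability $O(n^{-8})$. Branch (b) always finishes in time $\tO(n^3)$, so this event adds $o(1)$ to the expectation.
\end{proof}

\subsection{\RCB{} algorithm}
If $\epsilon<1/n$, \RCB{} computes all centralities exactly by Brandes' algorithm. Otherwise it runs Algorithm~\ref{alg:rc} on the family $(f_v)_{v\in V}$ with parameters $\epsilon/\sqrt2$ and $\delta$, and evaluates each rectangle by \Rect. It returns
\[
\tbc(v)=\frac n{n-1}\,\tilde\risk(f_v).
\]

\subsection{Correctness and Complexity}
\begin{theorem}\label{thm:main}
For every graph and all $\epsilon,\delta\in(0,1)$, the output of \RCB{} satisfies
\begin{equation}\label{eq:guar}
\Pr\Big[\forall v\in V,\ |\tbc(v)-bc(v)|\le\epsilon\sqrt{bc(v)}\Big]\ge1-\delta .
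\end{equation}
In particular, it is an $(\epsilon,\delta)$-estimation on every subset of nodes. On a supercritical finite-variance random graph, the expected running time is
\[
\tO\Big(\Big(\frac{\sqrt n}\epsilon+\frac1{\epsilon^2}\Big)\log\frac2\delta\Big).
\]
\end{theorem}
\begin{proof}
For $\epsilon<1/n$ the output is exact, and the expected time is $\tO(n^2)=\tO(\epsilon^{-2})$. Let $\epsilon\ge1/n$. We have $\risk(f_v)=\frac{n-1}nbc(v)$. By Theorem~\ref{thm:frame}, with probability at least $1-\delta$ every node has error at most
\[
\frac n{n-1}\cdot\frac\epsilon{\sqrt2}\sqrt{\frac{n-1}n\,bc(v)}\le\epsilon\sqrt{bc(v)} .
\]
There are $\tO(\log(2/\delta))$ rectangles, each with $pq=\tO(\epsilon^{-2})$. By Lemma~\ref{lem:rect}, each takes expected time $\tO(\sqrt n/\epsilon+\epsilon^{-2})$. A median is zero unless most of its arguments are nonzero. So the medians can be computed in time near-linear in the number of stored entries.
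\end{proof}

The expectation is over both the graph and the samples. The cost of one copy of \eqref{eq:phi} depends on $\epsilon$ only through $L$, which takes $O(\log n)$ values. By Markov's inequality and a union bound, with probability $1-o(1)$ the graph is such that the time bound holds for all $\epsilon$ at once, in expectation over the samples alone. This loses a further factor $\log^2n$.

\smallskip
\noindent\emph{Comparison with variance-sensitive bounds.} Let $c=\max_{v\in A}bc(v)$. Bounds of the kind used in \cite{kadabra,silvan} reach additive error $\epsilon$ on $A$ with about $N=(c+\epsilon)/\epsilon^2$ paths. \RCB{} keeps this saving. An accurate run with parameter $\sqrt\epsilon$ errs on $A$ by at most $\sqrt{c\epsilon}\le(c+\epsilon)/2$. Then $\bar c=2\max_{v\in A}\tbc(v)+2\epsilon$ lies between $c+\epsilon$ and $3(c+\epsilon)$. A second accurate run, with parameter $\epsilon/\sqrt{\bar c}$, has additive error at most $\epsilon$ on $A$. For constant $\delta$, runs with these parameters cost $\tO(\sqrt{nN}+N)$, against $Nn^{1/2+o(1)}$ for separate searches.

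\smallskip
\noindent\textbf{Ranking quality.} Call two nodes a \emph{near tie} if their centralities are not both zero and $|\sqrt{bc(u)}-\sqrt{bc(v)}|\le\epsilon$.

\begin{corol}\label{cor:rank}
On any graph, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item Every pair of nodes that is not a near tie is ranked correctly. Every $A\subseteq V$ with $|A|\ge2$ has $r_s(A)\ge1-6\phi_A$, where $\phi_A$ is the fraction of its pairs that are near ties.
\item Let $\epsilon=\eta/(3\sqrt n)$ with $0<\eta\le1$. Then every node with $bc(v)\ge1/n$ has relative error at most $\eta/3$, and $u$ is ranked above $v$ whenever $bc(u)\ge(1+\eta)\max\{bc(v),1/n\}$.
\end{enumerate}
On a supercritical finite-variance random graph, the expected time in the second case is $\tO(n\eta^{-2}\log(2/\delta))$.
\end{corol}
\begin{proof}
Assume the event in \eqref{eq:guar}. Nodes of centrality zero have estimate zero, so both rankings order them by identifier. If $\sqrt{bc(u)}-\sqrt{bc(v)}>\epsilon$, then
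\[
\tbc(u)-\tbc(v)\ge\big(\sqrt{bc(u)}+\sqrt{bc(v)}\big)\big(\sqrt{bc(u)}-\sqrt{bc(v)}-\epsilon\big)>0 .
\]
Hence $|dr_v|$ is at most the number of near ties in $A$ that involve $v$. It follows that
\[
\sum_{v\in A}dr_v^2\le(|A|-1)\sum_{v\in A}|dr_v|\le\phi_A|A|(|A|-1)^2,
\]
which proves the first part. For the second, $bc(v)\ge1/n$ gives $\epsilon\sqrt{bc(v)}\le\eta\,bc(v)/3$. The stated gap gives $\sqrt{bc(u)}-\sqrt{bc(v)}\ge(\sqrt{1+\eta}-1)/\sqrt n>\epsilon$. The time bound is that of Theorem~\ref{thm:main}.
\end{proof}

\section{Lower Bound}\label{sec:lower}
For $\epsilon\ge n^{-1/2}$ and constant $\delta$, the time in Theorem~\ref{thm:main} is $\tO(\sqrt n/\epsilon)$. We show that only its logarithmic factors can be improved. The algorithm is given $V$ and $\epsilon$. A \emph{query} names a node, and returns its degree or one entry of its adjacency array.

\begin{theorem}\label{thm:lower}
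There is a constant $\epsilon_0>0$ such that the following holds for large even $n$ and $n^{-1/2}\le\epsilon\le\epsilon_0$. If an algorithm satisfies \eqref{eq:guar} with $\delta=1/10$ on every simple $n$-node graph, then it makes $\Omega(\sqrt n/\epsilon)$ queries in expectation on a uniformly random simple $3$-regular graph.
\end{theorem}
\begin{proof}
We hide a node of degree $O(\epsilon\sqrt n)$ whose centrality exceeds $\epsilon^2$. Let $\gamma_0$ be a small absolute constant, and let $r$ be the largest integer with $4^r\le\gamma_0n$. Put $M=2^r$ and $\gamma=M^2/n\in(\gamma_0/4,\gamma_0]$. In a $3$-regular graph, $|B(v,j)|\le3\cdot2^j$. Call $v$ \emph{good} if $|B(v,r)|\ge M$.

In the CM, discovering $B(v,r)$ takes at most $3M$ pairings. Each reaches an already discovered node with probability $O(M/n)$, and if none does, $v$ is good. So $v$ fails to be good with probability $O(\gamma)$. By \cite{janson}, this remains true after conditioning on simplicity. For small $\gamma_0$, Markov's inequality shows that, with probability at least $1/2$, at least half of the nodes are good. It suffices to prove the bound for each such graph $G$.

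Put $k=\lceil6\epsilon\sqrt{n/\gamma}\rceil$. Then $k\ge6/\sqrt{\gamma_0}$ and $6\epsilon n\le kM\le12\epsilon n$. Choose nodes $h,u_1,\dots,u_k$ independently and uniformly. Form $G^+$ by adding the edges $hu_i$, omitting loops and duplicates. Form $G^-$ from $G$ by deleting the edges at $h$. In $G^-$ we have $bc(h)=0$.

Let $U=\bigcup_iB(u_i,r)$, with balls and distances taken in $G$. A fixed node lies in $B(u_i,r)$ with probability at most $3M/n$. For small enough $\gamma_0$ and $\epsilon_0$, each of the following has probability at least $0.99$.
\begin{enumerate}
\item At least $k/3$ of the $u_i$ are good. This follows from Hoeffding's inequality.
\item $\sum_{i<j}|B(u_i,r)\cap B(u_j,r)|\le kM/12$. Indeed, the mean of the sum is at most $k^2n(3M/n)^2\le108\epsilon kM$.
\item At most $(kM)^2/64$ pairs of $U\times U$ are at distance at most $2r+2$. Indeed, at most $9kM^2$ pairs lie in a common ball. The graph has at most $12M^2n$ ordered pairs within distance $2r+2$, so different balls contribute at most $k^2\cdot12M^2n\,(3M/n)^2$ in expectation. The total mean is at most $(9/k+108\gamma)(kM)^2$.
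\end{enumerate}
Suppose all three hold. Then $kM/4\le|U|\le3kM$. The number of pairs in $U\times U$ that avoid $h$ and have distance more than $2r+2$ is at least
\[
(kM)^2/16-(kM)^2/64-6kM\ge(kM)^2/32 .
\]
In $G^+$, each such pair has distance at most $2r+2$. All its shortest paths therefore use a new edge, and so pass through $h$. Thus $bc(h)\ge(kM)^2/(32n^2)>\epsilon^2$ in $G^+$. An output with the accuracy in \eqref{eq:guar} must be positive at $h$ for $G^+$, and zero at $h$ for $G^-$.

Let $Q$ be the expected number of queries on $G$. Run the algorithm on $G$, $G^+$ and $G^-$ with the same random bits. The inputs differ only in the arrays of $h$, its three neighbors and the $u_i$. The run on $G$ is independent of these choices, so it queries one of those nodes with probability at most $Q(k+4)/n$. If it does not, all three runs return the same output. Then one of the three events above fails, or the output is inaccurate on $G^+$ or on $G^-$. Hence
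\[
1\le Q(k+4)/n+0.03+0.1+0.1,
\]
and $Q=\Omega(n/k)=\Omega(\sqrt n/\epsilon)$.
\end{proof}

\section{Conclusion}
Sampling pairs in rectangles lets many samples share one search, and a signed combination of rectangles preserves accuracy on every graph. On supercritical finite-variance random graphs, the accuracy of $N$ sampled paths then costs $\tO(\sqrt{nN}+N)$ in place of $Nn^{1/2+o(1)}$. This brings ranking at the scale $1/n$ within near-linear time.

The results are theoretical. We have not optimized the logarithmic factors or run experiments, and the ranking guarantee does not order near ties. It remains open whether a similar time bound holds for degrees of infinite variance, and whether the term $1/\epsilon^2$ can be reduced when $\epsilon<n^{-1/2}$.

\begin{thebibliography}{99}
\bibitem{saphyra} P. Thai, M. T. Thai, T. Vu, and T. Dinh, ``SaPHyRa: A learning theory approach to ranking nodes in large networks,'' arXiv:2203.01746, 2022.
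\bibitem{kadabra} M. Borassi and E. Natale, ``KADABRA is an adaptive algorithm for betweenness via random approximation,'' in \emph{Proc. ESA}, 2016. arXiv:1604.08553.
\bibitem{silvan} L. Pellegrina and F. Vandin, ``SILVAN: Estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds,'' arXiv:2106.03462, 2021.
\bibitem{brandes} U. Brandes, ``A faster algorithm for betweenness centrality,'' \emph{J. Math. Sociol.}, vol. 25, 2001.
\bibitem{rk} M. Riondato and E. M. Kornaropoulos, ``Fast approximation of betweenness centrality through sampling,'' \emph{Data Min. Knowl. Discov.}, vol. 30, 2016.
\bibitem{abra} M. Riondato and E. Upfal, ``ABRA: Approximating betweenness centrality in static and dynamic graphs with Rademacher averages,'' in \emph{Proc. KDD}, 2016.
\bibitem{bavarian} C. Cousins, C. Wohlgemuth, and M. Riondato, ``Bavarian: Betweenness centrality approximation with variance-aware Rademacher averages,'' \emph{ACM Trans. Knowl. Discov. Data}, 2023.
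\bibitem{cerf} S. Cerf, B. Dayan, U. De Ambroggio, M. Kaufmann, J. Lengler, and U. Schaller, ``Balanced bidirectional breadth-first search on scale-free networks,'' arXiv:2410.22186, 2024.
\bibitem{smolyak} S. A. Smolyak, ``Quadrature and interpolation formulas for tensor products of certain classes of functions,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 148, 1963.
\bibitem{gsz} M. Griebel, M. Schneider, and C. Zenger, ``A combination technique for the solution of sparse grid problems,'' in \emph{Iterative Methods in Linear Algebra}, 1992.
\bibitem{mimc} A.-L. Haji-Ali, F. Nobile, and R. Tempone, ``Multi-index Monte Carlo: When sparsity meets sampling,'' \emph{Numer. Math.}, vol. 132, 2016.
\bibitem{gw} M. Gnewuch and M. Wnuk, ``Explicit error bounds for randomized Smolyak algorithms and an application to infinite-dimensional integration,'' arXiv:1903.02276, 2019.
\bibitem{knopp} S. Knopp, P. Sanders, D. Schultes, F. Schulz, and D. Wagner, ``Computing many-to-many shortest paths using highway hierarchies,'' in \emph{Proc. ALENEX}, 2007.
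\bibitem{mr} M. Molloy and B. Reed, ``A critical point for random graphs with a given degree sequence,'' \emph{Random Struct. Algorithms}, vol. 6, 1995.
\bibitem{janson} S. Janson, ``The probability that a random multigraph is simple,'' \emph{Combin. Probab. Comput.}, vol. 18, 2009.
\end{thebibliography}
\end{document}
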